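# A simple approach for finding the next MPE in belief networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and D'Ambrosio showed that, once the most probable explanation (MPE) of a belief network has been computed along a factoring, each next MPE can be found in linear time. We give a short proof of this result. The first computation is recorded as an expression with one term for each explanation. The heaviest term is then deleted repeatedly, using only the associative and distributive laws, which preserve a height that bounds the cost of a deletion. The proof covers any discrete network, any given factoring, and explanations over a subset of the variables. With unit-cost arithmetic, each explanation takes worst-case time and additional space linear in its length in bits. For domains of bounded size, this is linear in the number of variables explained.

## 1 Introduction

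Consider a belief network whose variables have finite domains, together with evidence $e$ such that $p(e)>0$. Let $Q$ be a set of $m\ge 1$ unobserved variables, where $x\in Q$ has $d_x\ge 2$ values. An *explanation* is an instantiation $u$ of $Q$. Finding the $l$ MPEs means listing $l$ explanations with the largest probabilities $p(u\mid e)$, in order, with ties broken arbitrarily.

Methods that reuse the computation of the first MPE fall roughly into two groups. The first group keeps ranked partial results throughout that computation and searches over pairs of ranks at each product. The algorithm of Li and D'Ambrosio [11] is of this kind, as is later work on parsing [8]. The second group follows Lawler [10]. It partitions the unreported explanations into subproblems and keeps these in a priority queue [7, 13, 14]. Both groups must show that their candidates always include the next answer, and both must pay for selecting it from a growing collection.

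In this paper we prove the main result of [11] without ranks or a queue of candidates. Suppose that computing the first MPE along a given factoring takes time $T$, and put

$$H=\sum_{x\in Q}\bigl(1+\lceil\log_2 d_x\rceil\bigr).$$

We show that after $O(T)$ preparation each successive MPE takes worst-case time $O(H)$. For bounded domains this is $O(m)$. Arithmetic operations, comparisons and pointer operations have unit cost. As in [11], the choice of a factoring is a separate problem, and $T$ may be exponential in the size of the network. Our contribution is the simpler algorithm and proof; the bound itself is not new.

Section 2 records the first computation as an expression. Section 3 gives the deletion rules and their analysis. In these two sections $Q$ contains all unobserved variables, and section 4 removes that assumption. Section 5 discusses related work, and section 6 concludes.

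## 2 The expression for finding the MPE

Substitute the evidence into the conditional distributions. This gives a collection of nonnegative *initial tables* whose product is $p(u,e)$. A *factoring* is a sequence of operations of two kinds:

- A *product* replaces two tables by their pointwise product.
- A *reduction* takes a variable that occurs in just one current table and removes it from that table by maximizing over its values.

The sequence ends with a single table that has no variables. The time taken to carry it out numerically is $T$. We will carry it out symbolically, so that no alternative is discarded.

**Expressions** An *atom* $[x=i,\,w]$ is an assignment $x=i$ with a weight $w\ge 0$. An *expression* is an atom, a formal sum $A+B$ of two expressions, or a formal product $A\cdot B$ of two expressions.

Multiplying an expression out gives its multiset of *terms*, which are strings of atoms. An atom is its own only term. The terms of $A+B$ are those of $A$ together with those of $B$. The terms of $A\cdot B$ are the concatenations of a term of $A$ with a term of $B$. The *weight* of a term is the product of the weights of its atoms.

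The *value* $v$ and the *height* $h$ of an expression are defined as follows.

| $E$ | $v(E)$ | $h(E)$ |
|---|---|---|
| $[x=i,\,w]$ | $w$ | $1$ |
| $A+B$ | $\max(v(A),v(B))$ | $1+\max(h(A),h(B))$ |
| $A\cdot B$ | $v(A)\,v(B)$ | $h(A)+h(B)$ |

Since weights are nonnegative, $v(E)$ is the largest weight of a term of $E$. The height is used only in the analysis.

A sum or product is stored as one node, holding its value and pointers to its two operands. It is therefore formed in constant time. Nodes are never modified, so they can be shared freely. *Whenever a sum is formed, an operand of larger or equal value is placed first.*

**The Construction** Each table entry becomes a pair $(\lambda,E)$, where $\lambda\ge0$ is a number and $E$ is an expression or the placeholder $\varepsilon$. The placeholder has height $0$, and its only term is the empty string, of weight $1$. It is omitted from products, so it never occurs inside an expression.

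1. An initial entry $\lambda$ becomes $(\lambda,\varepsilon)$.
2. A product combines the entries $(\lambda,A)$ and $(\mu,B)$ into $(\lambda\mu,\,A\cdot B)$.
3. A reduction on $x$ combines the entries $(\lambda_i,E_i)$, one for each value $i$ of $x$, into
$$\Bigl(1,\ \sum_i\,[x=i,\,\lambda_i]\cdot E_i\Bigr).$$
The sum is bracketed as a binary tree of depth $\lceil\log_2 d_x\rceil$.

This adds constant work for each entry read by the numerical computation, so it takes $O(T)$ time and space.

For a table $D$, let $X_D$ be the set of variables reduced in producing $D$. Let $f_D$ be the product of the initial tables used in producing $D$.

**Lemma 1** *Let $(\lambda,E)$ be the entry of $D$ at an instantiation $z$ of its variables. The terms of $E$ spell out the instantiations of $X_D$, each exactly once. If the term for $u$ has weight $w$, then $\lambda w=f_D(z,u)$. Moreover, $h(E)\le\sum_{x\in X_D}(1+\lceil\log_2 d_x\rceil)$.*

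Proof: We use induction along the factoring. The claim holds for initial tables, where $X_D$ is empty.

Consider a product of $D$ and $D'$. A variable is removed only after all initial tables containing it have been combined. Hence a variable removed on one side occurs in no initial table of the other side. The instantiations of $X_D\cup X_{D'}$ are thus exactly the pairs of instantiations of the two sets. The functions $f_D$ and $f_{D'}$ multiply, as do the coefficients and the weights, and the heights add.

In a reduction on $x$, the $i$th summand supplies exactly the instantiations with $x=i$, and its new atom takes over the coefficient $\lambda_i$. That atom adds $1$ to the height, and the sum adds at most $\lceil\log_2 d_x\rceil$. □

The final table therefore holds a pair $(\lambda,E)$ with $h(E)\le H$. The terms of $E$ are the explanations, and $\lambda$ times the weight of $u$ is $p(u,e)$.

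As an example, take three binary variables from the network in [11], with $p(a=1)=0.2$, $p(b=1)=0.3$, $p(c=1\mid a=0)=0.3$ and $p(c=1\mid a=1)=0.8$. Reduce $c$, multiply by $p(a)$, and reduce $a$. Reduce $b$ separately and multiply the two results. We obtain

$$E=\bigl(a_0\cdot(c_0+c_1)+a_1\cdot C\bigr)\cdot B,\qquad B=b_0+b_1,\qquad C=c_1'+c_0'.$$

Here $a_0=[a=0,\,0.8]$, $c_0=[c=0,\,0.7]$, $c_1'=[c=1,\,0.8]$, and so on. This expression has eight terms, value $0.392$ and height $6$.

## 3 Finding the $l$ MPEs by deletion

It remains to report and delete a heaviest term of an expression, as many times as required.

### 3.1 The difficulty at a product

Deleting from a sum is easy, because its first operand contains a heaviest term. A product is harder. Suppose that $s$ and $t$ are heaviest terms of $A$ and $B$, and that deleting them leaves $A'$ and $B'$. Deleting $st$ from $A\cdot B$ leaves $A'\cdot B+s\cdot B'$. This formula introduces a new sum, and using it repeatedly can make the expression deeper at every call.

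We look instead at the left factor alone. If it is a sum, we distribute. If it is a product, we reassociate. If it is an atom, it belongs to every term, and we pass over it. Distributing only moves an existing sum outward, so it adds no height.

### 3.2 The algorithm for deleting a heaviest term

Write $\emptyset$ for a result with no terms, and give it height $0$. We read $\emptyset+B$ as $B$ and $\alpha\cdot\emptyset$ as $\emptyset$. Thus $\emptyset$ never occurs inside an expression. A term of weight zero is an ordinary term.

**The Del Method** In the following rules, $\alpha$ is an atom. Exactly one rule applies to each expression.

1. $\operatorname{del}(\alpha)$: print $\alpha$ and return $\emptyset$.
2. $\operatorname{del}(\alpha\cdot R)$: print $\alpha$ and return $\alpha\cdot\operatorname{del}(R)$.
3. $\operatorname{del}(A+B)$: return $\operatorname{del}(A)+B$.
4. $\operatorname{del}((A+B)\cdot R)$: return $\operatorname{del}(A\cdot R)+B\cdot R$.
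5. $\operatorname{del}((A\cdot B)\cdot R)$: return $\operatorname{del}(A\cdot(B\cdot R))$.

The sums returned by rules 3 and 4 are ordered by value when they are formed, like all other sums.

To find the $l$ MPEs, start from the final expression of section 2 and execute $E\leftarrow\operatorname{del}(E)$ a total of $l$ times, stopping early if $E=\emptyset$.

In the example, the first deletion applies rules 4, 5, 2, 4, 2, 3 and 1. It prints $a_0c_0b_0$ and returns

$$a_0\cdot(c_0\cdot b_1+c_1\cdot B)+(a_1\cdot C)\cdot B.$$

This expression holds the other seven terms. Its value, $0.168$, is the probability of the second MPE, and its height is still $6$.

### 3.3 Analysis of the algorithm

**Lemma 2** *For every expression $E$, the call $\operatorname{del}(E)$ ends after at most $2h(E)$ rule applications. It prints a heaviest term of $E$. Its result holds exactly the remaining terms and has height at most $h(E)$.*

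Proof: Define $r(A\cdot R)=1+r(R)$, with $r=0$ on atoms and sums. By induction $0\le r<h$, so $2h-r$ is a positive integer at most $2h$. Each of rules 2–5 makes one recursive call, and the argument changes as follows.

- Under rule 2, both $h$ and $r$ fall by $1$.
- Under rules 3 and 4, $h$ falls by at least $1$ and $r$ does not fall.
- Under rule 5, $h$ is unchanged and $r$ rises by $1$.

So $2h-r$ decreases at every call, which bounds the number of applications. We prove the other claims by induction on this number.

Rule 1 is immediate. In rule 2, the terms are those of $R$ with $\alpha$ prefixed, and a heaviest term of $R$ gives a heaviest term of $E$. The result has height at most $1+h(R)=h(E)$.

In rule 3 we have $v(A)\ge v(B)$, so a heaviest term of $A$ is a heaviest term of $E$. Only that term is removed, and the result has height at most $1+\max(h(A),h(B))=h(E)$.

In rule 4, the expressions $(A+B)\cdot R$ and $A\cdot R+B\cdot R$ have the same terms. They also have the same height, since

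$$1+\max\bigl(h(A),h(B)\bigr)+h(R)=1+\max\bigl(h(A)+h(R),\,h(B)+h(R)\bigr).$$

As $v(A\cdot R)\ge v(B\cdot R)$, the argument for rule 3 applies.

In rule 5, reassociation changes neither the terms nor the height. □

**Theorem 1** *Let $Q$ consist of all unobserved variables, and let a factoring with evaluation time $T$ be given. After $O(T)$ preparation, the explanations can be listed, each exactly once, in nonincreasing order of posterior probability. Each explanation $u$, with its probability $p(u,e)$, takes worst-case time $O(H)$, which is $O(m)$ for bounded domains. The first $l$ explanations take $O(T+lH)$ time and space.*

Proof: By Lemma 1, the terms of the starting expression are the explanations, their weights are proportional to their posterior probabilities, and the height is at most $H$. By Lemma 2, each deletion reports and removes a most probable remaining explanation, and the height stays at most $H$. A deletion thus applies at most $2H$ rules. Each rule takes constant time and creates at most three nodes. The probability $p(u,e)$ is $\lambda\,v(E)$, read just before the deletion. □

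Two points relate this statement to the accounting in [11].

First, the linear count in [11] allows one maximum over a list at each node, whereas we charge for every comparison. When domains are unbounded, comparison-based methods cannot avoid a logarithm. A single variable with $d$ values has $T=O(d)$, and listing its explanations sorts $d$ numbers.

Second, the space estimate in [11] counts the saved tables but not the values that later calls accumulate. These two parts correspond to our terms $O(T)$ and $O(lH)$. We do not claim an $O(T)$ space bound for all $l$.

## 4 The $l$ MPEs for a subset of variables

Now let $Q$ be any nonempty set of unobserved variables. The other unobserved variables must be summed out. A *factoring for $Q$* uses products and the two operations allowed in [11]:

- A variable outside $Q$ that occurs in just one current table may be summed out of that table.
- A variable in $Q$ that occurs in just one current table may be reduced, provided that all variables of that table lie in $Q$.

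Such a factoring always exists, since one may first multiply, then sum, then reduce. In general the operations may be interleaved, so a summation can meet entries that already contain expressions. We add one step to the construction of section 2:

4. A summation on $y\notin Q$ combines the entries $(\lambda_i,E_i)$, one for each value $i$ of $y$, into $(\sum_i\lambda_i,\,E)$. Here the sum is numerical, and $E$ is any one of the $E_i$.

The construction still takes time $O(T)$. Let $f_D$ now be the product of the initial tables used in producing $D$, summed over the variables summed out in producing $D$.

**Lemma 3** *Lemma 1 holds for every factoring for $Q$. In addition, two entries of a table carry identical expressions whenever their instantiations agree on the variables in $Q$.*

Proof: We prove both claims together by induction. Initial tables carry only $\varepsilon$.

For a product, a variable removed on either side is again absent from the initial tables of the other. So the function of the product table is $f_Df_{D'}$, and the argument of Lemma 1 applies. The additional claim is inherited from the two operands.

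For a reduction, the argument of Lemma 1 is unchanged. All variables of the table lie in $Q$, so instantiations that agree on $Q$ give the same entry.

For a summation on $y$, the instantiations being combined differ only at $y\notin Q$. By induction the $E_i$ are identical, so the terms and the height are unchanged. If the term for $u$ has weight $w$ and the old table is $D$, then

$$\Bigl(\sum_i\lambda_i\Bigr)w=\sum_i f_D(z,y=i,u),$$

as required. The additional claim is inherited from $D$. □

**Theorem 2** *The conclusions of Theorem 1 hold for every nonempty set $Q$ of unobserved variables and every given factoring for $Q$ with evaluation time $T$.*

Proof: At the final table, $f_D(u)$ is the marginal probability $p(u,e)$. Repeat the proof of Theorem 1 with Lemma 3 in place of Lemma 1. □

In particular, the time per explanation depends only on the variables in $Q$. The lemmas use no property of the initial tables except nonnegativity, so they also apply after tables irrelevant to the query have been discarded.

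## 5 Related work

The factoring framework, the linear time claim and the extension to subsets are due to Li and D'Ambrosio [11]. Their algorithm rearranges and marks the evaluation tree, and generates pairs of ranks at its products. Lemma 2 replaces these steps.

The simplest earlier argument that we know combines Lawler's partitioning [10] with exact values for the best completions of partial instantiations. Versions for graphical models appear in [7, 13]. Amarilli, Bourhis, Capelli and Monet [1, section 3] give a concise version for circuits, which scans the whole circuit for each answer. Reaching linear time by this route takes three ingredients:

- an invariant that the queued subproblems partition the remaining answers;
- an incremental way to evaluate the new subproblems along the evaluation tree;
- a queue analysis that avoids a logarithmic charge for each of the roughly $m$ candidates created by one answer.

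Tziavelis, Gatterbauer and Riedewald [14] carry this out for dynamic programs on trees. In our proof a single induction over five rules does the work of all three, and the only stored object is the expression. For tables with boundedly many variables, their total cost for $l$ answers after preparation is $O(l(m+\log l))$. This can be better than ours when the domains are large and $l$ is small. Eppstein and Kurz [6] obtain logarithmic time per implicitly represented solution at bounded treewidth, using more machinery.

The closest earlier plan is that of Bourhis, Grez, Jachiet and Riveros [3]. They build a persistent heap of answers by dynamic programming and repeatedly delete its best element. Their heap rests on extended Brodal queues, and it supports appending a letter rather than multiplying two sets of answers. The faster circuit algorithm in [1] does handle products, for a fixed number of variables, using Brodal queues and a separate ranking procedure at each product.

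Our ingredients are classical. Recording inference as an arithmetic circuit follows Darwiche [4]. Rules 1 and 3 are tournament selection [9] with path copying [5]. Together with rule 2 they resemble Martins' method of ranking paths by deleting the best one [12]. Rules 4 and 5 are the usual laws for exposing the first symbol of an expression, as in process algebra [2]. What we add is the observation that these laws extend tournament deletion to arbitrary products without increasing the height. We have not found this argument in earlier work.

## 6 Conclusion

The computation of the first MPE can be recorded, at constant overhead, as an expression of height at most $H$ whose terms are all the explanations. A heaviest term can be deleted in time proportional to the height, and deletion never increases the height. These facts give the $l$ MPEs in $O(T+lH)$ time and space for any given factoring, over all unobserved variables or over a subset of them. Ties and zero probabilities need no separate treatment.
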